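\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbf{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}

\title{Learning shallow quantum circuits from statistics with lookup tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wadhwa and Doosti proved that constant-depth quantum circuits can be learned in diamond norm from $O(n^3\log(n/\delta)/\epsilon^2)$ quantum statistical queries. We give a shorter, self-contained proof. The learner copies the oracle's answers into one small lookup table per output qubit, and an interpolation formula turns each table into a gate. No Pauli coefficient is estimated and no concentration inequality is used. The query count falls to $O(n\log(n/\delta))$, with the same order of tolerance. We also give short, independent proofs of their lower bound for random circuits and of their result that pseudorandom unitaries cannot have constant depth.
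\end{abstract}

\section{Introduction}

An experiment on a quantum device usually reports expectation values, each with a small error that need not be random. Statistical queries to quantum processes~\cite{qpsq} model this kind of access. A basic question is which circuits can be reconstructed from such data.

The main theorem of Wadhwa and Doosti~\cite[Theorem 3]{WD} says that every constant-depth circuit can be, even with unknown connectivity and any number of ancillas. Their proof adapts the algorithm of Huang \textit{et al.}~\cite{HLB}. It builds an empirical estimator for every low-weight Pauli coefficient of $3n$ evolved observables, controls the estimators by Hoeffding's inequality, discards the small coefficients, and converts the coefficient errors to operator norm. It then imports two lemmas from~\cite{HLB}, one bounding the supports and one assembling the circuit.

Averaging is needed in~\cite{HLB}, where the data are single measurement outcomes. A statistical query, however, is already accurate. If each input qubit is prepared in one of four states, an output qubit depends on only a constant number of these choices. It is enough to see each combination \emph{once}.

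\subsection{Our contributions}

\paragraph{A simpler learner for shallow circuits:} Theorem~\ref{thm:main} is the main theorem of~\cite{WD} with a smaller query count. Its proof consists of two short lemmas. The first converts lookup tables into a circuit. The second finds the tables, using only the triangle inequality. Probability enters through one union bound. We use no result of~\cite{WD} or~\cite{HLB} as a black box. The new count also gives a negative answer to the question in~\cite{WD} of whether their learner is optimal.

\paragraph{Random circuits and pseudorandomness:} The other two headline results of~\cite{WD}, their Theorems 4 and 5, also have short proofs. For the lower bound, a one-step contraction replaces the imported count of domain walls. For pseudorandom unitaries (PRUs), a two-query test replaces a learner, a verifier and a no-free-lunch theorem. Theorem~\ref{thm:main} does not depend on either argument.

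\subsection{Related work}

\paragraph{Learning shallow circuits:} The closest works are~\cite{WD,HLB}. We keep their method of writing the target as a product of conjugated swaps and arranging these in layers. The underlying identity goes back to Arrighi, Nesme and Werner~\cite{ANW}; see also Haah~\cite{Haah}. What changes is how the factors are obtained. Later work treats coherent queries~\cite{He} and the recovery of random circuits with a known layout~\cite{FGZ,KW,AHS}, in different access models.

\paragraph{Juntas and tomography:} Learning a function of few variables from a universal list is classical~\cite{Dam,BC}. For exact Boolean data, the rule of intersecting all feasible sets of variables is due to Damaschke~\cite{Dam}. Lemma~\ref{lem:tables} shows that this rule survives bounded adversarial errors, even when some variables have arbitrarily little effect. Similar covering families appear in overlapping tomography~\cite{CW}. Linear inversion with tetrahedral states is standard~\cite{REK}.

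\paragraph{Moments and light cones:} The recursion with weight $2/5$ in Section~\ref{sec:lower} is well known~\cite{NVH,DHB}. The adversary used there is the usual one for statistical queries~\cite{Fel,qpsq}. The test in Section~\ref{sec:pru} applies to random inputs a light-cone calculation that Schuster, Haferkamp and Huang~\cite[Proposition 1]{SHH} make for random measurements.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:learner} proves the main theorem. Sections~\ref{sec:lower} and~\ref{sec:pru} treat the two companion results.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\diamond$ for the diamond norm, and $\mathcal U=U(\cdot)U^\dagger$. Operations on matrices of constant size have unit cost. We use three textbook facts~\cite{NC}.
\begin{enumerate}
\item[(F1)] If $V=V_1\cdots V_n$ and $W=W_1\cdots W_n$ are products of unitaries, then $\|\mathcal V-\mathcal W\|_\diamond\le2\sum_i\|V_i-W_i\|$. Composing with channels does not increase the diamond norm.
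\item[(F2)] For Hermitian $H,K$, we have $\|e^{\im H}-e^{\im K}\|\le\|H-K\|$. (Differentiate $e^{\im tH}e^{\im(1-t)K}$.)
\item[(F3)] An $r$-qubit unitary can be compiled exactly into $2^{O(r)}$ one- and two-qubit gates on the same qubits, in time depending only on $r$.
\end{enumerate}

\begin{definition}[Statistical queries to a process, or QPSQs, cf.~\cite{qpsq}]
Given a state $\rho$, an observable $O$ with $\|O\|\le1$ and a tolerance $\tau>0$, the oracle $\mathsf{QPStat}_{\mathcal U}$ returns an arbitrary real number within $\tau$ of $\Tr(OU\rho U^\dagger)$.
\end{definition}

\begin{definition}[Shallow circuits]
An $n$-qubit unitary $U$ is \emph{generated in depth $d$} if
\[
\mathcal U(\rho)=\Tr_{\mathrm{anc}}\big[C(\rho\otimes|0\rangle\langle0|_{\mathrm{anc}})C^\dagger\big]\quad\text{for all }\rho,
\]
where $C$ consists of $d$ layers of disjoint one- and two-qubit gates. The gates, their positions and the number of ancillas are arbitrary.
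\end{definition}

\subsection{Light cones}

Put $k=2^d$. Let $T_i\subseteq[n]$ be the set of non-ancilla inputs from which a path through $C$ leads to output $i$. A layer at most doubles a light cone, in either direction. Hence
\begin{equation}\label{eq:cone}
|T_i|\le k,\qquad\text{and each }j\in[n]\text{ lies in at most $k$ of the sets }T_i .
\end{equation}
If $M$ acts on qubit $i$, the gates outside its light cone cancel in $C^\dagger MC$. So $U^\dagger MU=\langle0|_{\mathrm{anc}}C^\dagger MC|0\rangle_{\mathrm{anc}}$ acts only on $T_i$.

\subsection{Four input states}

Let $\Sigma$ be the set of four vectors $(\pm1,\pm1,\pm1)/\sqrt3$ with an even number of minus signs. They sum to zero, and distinct ones have inner product $-1/3$. For $a\in\Sigma$, with $\vec\sigma=(X,Y,Z)$, define the pure state $\rho_a$ and the matrix $D_a$ by
\[
\rho_a=\tfrac12(I+a\cdot\vec\sigma),\qquad D_a=\tfrac14(I+3a\cdot\vec\sigma).
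\]
Then
\begin{equation}\label{eq:dual}
\Tr(\rho_aD_b)=\tfrac14(1+3a\cdot b)=\mathbf 1_{a=b},\qquad \sum_aD_a=I,\qquad\|D_a\|=1 .
\end{equation}
For a string $x\in\Sigma^n$, put $\rho_x=\bigotimes_j\rho_{x_j}$ and $D_x=\bigotimes_jD_{x_j}$. By~\eqref{eq:dual}, these are dual bases of the space of $n$-qubit operators.

\section{A lookup-table learner for shallow circuits}\label{sec:learner}

In this section we prove the main theorem. Implied constants depend only on $d$.

\begin{theorem}[Learning shallow circuits from statistics]\label{thm:main}
Fix $d$, and let $0<\epsilon\le2$ and $0<\delta\le1/2$. There is an algorithm that, given $\mathsf{QPStat}_{\mathcal U}$ for an unknown $n$-qubit unitary $U$ generated in depth $d$, outputs a constant-depth circuit on $2n$ qubits. With probability at least $1-\delta$, this circuit implements an $n$-qubit channel $\hat{\mathcal E}$ with
\[
\|\hat{\mathcal E}-\mathcal U\|_\diamond\le\epsilon .
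\]
The algorithm makes $O(n\log(n/\delta))$ non-adaptive queries of tolerance $\Omega(\epsilon/n)$ and runs in time $\poly(n)\log(1/\delta)$.
\end{theorem}

The objects we learn are the states of the individual output qubits,
\[
f_i(x)=\Tr_{[n]\setminus\{i\}}\big(U\rho_xU^\dagger\big),\qquad x\in\Sigma^n .
\]
The function $f_i$ depends only on the letters in $T_i$, so it is a table with at most $4^k$ entries. We first show how to build a circuit from approximations to these tables.

\begin{lemma}[From tables to a circuit]\label{lem:circuit}
Suppose that for each $i$ we are given a set $R_i\subseteq T_i$ and the table of a function $g_i$ that depends only on the letters in $R_i$. Suppose its values are Hermitian $2\times2$ matrices with $\|g_i(x)-f_i(x)\|\le\eta$ for all $x\in\Sigma^n$. Then in time $\poly(n)$ we can construct a circuit of depth $2^{O(k)}$ on $2n$ qubits that implements a channel $\hat{\mathcal E}$ with $\|\hat{\mathcal E}-\mathcal U\|_\diamond\le\pi4^kn\eta$.
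\end{lemma}

\begin{proof}
Take two $n$-qubit registers $A$ and $B$, with $U$ acting on $A$. Let $F_i$ swap $A_i$ with $B_i$, and put $W_i=U^\dagger F_iU$. The $W_i$ are commuting Hermitian unitaries. Their product $U^\dagger(\prod_iF_i)U$ maps $|\psi\rangle\otimes|0^n\rangle$ to $U^\dagger|0^n\rangle\otimes U|\psi\rangle$. So preparing $B$ in $|0^n\rangle$, applying the $W_i$ in any order and discarding $A$ implements $\mathcal U$.

View $W_i$ as an operator on $AB_i$. A swap $F$ satisfies $\Tr_1[(\omega\otimes I)F]=\omega$, so
\[
\Tr_A[(\rho_x\otimes I)W_i]=\Tr_A[(U\rho_xU^\dagger\otimes I)F_i]=f_i(x).
\]
Expanding in the dual basis gives the first formula below. The second defines $H_i$:
\[
W_i=\sum_{x\in\Sigma^n}D_x\otimes f_i(x),\qquad H_i=\sum_{x\in\Sigma^n}D_x\otimes g_i(x).
\]
Since $\sum_aD_a=I$, summing over a letter that the function ignores leaves the identity on that qubit. Thus $H_i$ is a sum of $4^{|R_i|}$ known terms and acts only on $R_i$ and $B_i$. Likewise, $H_i-W_i$ is a sum of $4^{|T_i|}$ terms, each of norm at most $\eta$.

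Our gate is the unitary $V_i=e^{\im\pi(H_i-I)/2}$. The eigenvalues of $W_i$ are $\pm1$, so $W_i=e^{\im\pi(W_i-I)/2}$, and (F2) gives $\|V_i-W_i\|\le\frac\pi24^k\eta$. By (F1), using the $V_i$ in place of the $W_i$, in any order, gives a channel within $\pi4^kn\eta$ of $\mathcal U$.

By~\eqref{eq:cone}, each $R_i$ meets fewer than $k^2$ of the others. Greedy assignment therefore places the $V_i$ in $k^2$ layers of disjoint gates. Each gate acts on at most $k+1$ qubits, and we compile it by (F3).
\end{proof}

It remains to find the tables without knowing the sets $T_i$. Call a list of strings \emph{$r$-universal} if, for every $x\in\Sigma^n$ and every set of at most $r$ positions, some string in the list agrees with $x$ on those positions.

\begin{lemma}[Finding a table]\label{lem:tables}
Let $f$ be a matrix-valued function on $\Sigma^n$ that depends only on a set $T$ of at most $k$ positions. Let $s^1,\dots,s^m$ be $2k$-universal, and suppose $\|y_t-f(s^t)\|\le\tau$ for all $t$. For each $S\subseteq[n]$ with $|S|\le k$, define
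\[
g_S(x)=y_t,\quad\text{where $s^t$ is the first string in the list that agrees with $x$ on $S$.}
\]
Call such a set $S$ \emph{feasible} if $\|g_S(s^t)-y_t\|\le2\tau$ for all $t$. Let $R$ be the intersection of all feasible sets. Then $R\subseteq T$, and $\|g_R(x)-f(x)\|\le7k\tau$ for all $x$.
\end{lemma}

\begin{proof}
Both $g_T(s^t)$ and $y_t$ are within $\tau$ of $f(s^t)$. So $T$ is feasible, and $R\subseteq T$.

Let $S$ be feasible. Given $x$, choose $s^t$ agreeing with $x$ on $S\cup T$. Then
\[
\|g_S(x)-f(x)\|=\|g_S(s^t)-f(s^t)\|\le3\tau .
\]
Each position outside $R$ is ignored by $g_S$ for some feasible $S$. Changing the letter at that position therefore moves $f$ by at most $6\tau$.

Finally, the string $s^t$ that defines $g_R(x)=y_t$ differs from $x$ in at most $k$ positions of $T$, none of them in $R$. Hence $\|y_t-f(x)\|\le\tau+6k\tau\le 7k\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
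Set
\[
\tau=\frac{\epsilon}{7\pi k4^kn},\qquad m=\Big\lceil16^k\ln\frac{(4n)^{2k}}{\delta}\Big\rceil ,
\]
and draw $m$ independent uniform strings from $\Sigma^n$. There are at most $(4n)^{2k}$ ways to prescribe letters on a nonempty set of at most $2k$ positions. A random string matches each prescription with probability at least $16^{-k}$. So the list is $2k$-universal except with probability at most $(4n)^{2k}e^{-m/16^k}\le\delta$. We check this by enumeration, and output the identity if the check fails.

For each string $s$ in the list and each $i$, query the observables $X_i,Y_i,Z_i$ on the input $\rho_s$. If $b\in\mathbb R^3$ holds the three answers, then $\frac12(I+b\cdot\vec\sigma)$ is Hermitian and lies within $\sqrt3\,\tau/2\le\tau$ of $f_i(s)$. Applying Lemma~\ref{lem:tables} to each $f_i$ gives sets $R_i\subseteq T_i$ and tables with error $\eta=7k\tau$. Lemma~\ref{lem:circuit} turns them into a constant-depth circuit with error at most $\pi4^kn\eta=\epsilon$.

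There are $3nm=O(n\log(n/\delta))$ queries. Only sets of at most $2k$ positions are enumerated, so the time is $\poly(n)\cdot m=\poly(n)\log(1/\delta)$.
\end{proof}

\begin{remark}
For $d\ge2$, $\epsilon<1$ and $\tau\ge1/\poly(n)$, at least $\Omega(n)$ queries are necessary. Every permutation is a product of two involutions, so all $n!$ permutations of the qubits are generated in depth two. Their channels are pairwise at distance $2$ in diamond norm. An oracle that rounds to multiples of $2\tau$ has at most $2+1/\tau$ possible answers. Fixing the best choice of random bits for a $q$-query learner gives $(2+1/\tau)^q\ge(1-\delta)\,n!$.
\end{remark}

\section{A lower bound for brickwork random circuits}\label{sec:lower}

Let $n,d\ge2$ and $N=2^n$. A circuit from $\mathsf{RQC}(n,d)$ has $d$ layers of independent Haar-random two-qubit gates. Odd layers act on the pairs $(1,2),(3,4),\dots$, and even layers act on $(2,3),(4,5),\dots$. Put
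\[
v=2^{-n}+(4/5)^{d-1}.
\]

\begin{theorem}[Average-case lower bound]\label{thm:lower}
Let $0<\tau\le\epsilon\le\frac13(1-1/N)$, and consider an algorithm making $q$ queries of tolerance $\tau$. Suppose that, for a fraction $\beta$ of $U\sim\mathsf{RQC}(n,d)$, it outputs with probability at least $\alpha$ a channel $\hat{\mathcal E}$ with $\frac12\|\hat{\mathcal E}-\mathcal U\|_\diamond\le\epsilon$. Then $q+1\ge\alpha\beta\tau^2/v$.
\end{theorem}

The depth range in~\cite[Theorem 4]{WD} is $n\le(5/4)^d\le n2^n$, where $v\le(n+\frac54)(4/5)^d$. Since $\alpha\ge2\alpha-1$, their bound $\Omega\big((2\alpha-1)\beta\tau^2(5/4)^d/n\big)$ follows.

We need one standard formula~\cite{Mele}. For Haar-random $G$, the mean of $G^{\otimes2}MG^{\dagger\otimes2}$ is the linear combination of the identity and the swap that has the same trace as $M$ against both. In particular, a Haar-random pure state $\omega$ and a Pauli string $P\ne I$ satisfy
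\begin{equation}\label{eq:haar}
\E\big[\Tr(P\omega)^2\big]=1/(N+1).
\end{equation}

\begin{lemma}[Variance bound]\label{lem:var}
For $U\sim\mathsf{RQC}(n,d)$, every state $\rho$ and every observable $O$ with $\|O\|\le1$,
\[
\E\big[\big(\Tr(OU\rho U^\dagger)-\Tr(O)/N\big)^2\big]\le v .
\]
\end{lemma}

\begin{proof}
By convexity we may take $\rho$ pure. Let $\omega_t$ be the state after $t$ layers, and let $\omega$ be a Haar-random pure state. Let $F_A$ swap two copies of the qubits in $A\subseteq[n]$, and set
\[
e_t(A)=\E\Tr(F_A\,\omega_t^{\otimes2})-\E\Tr(F_A\,\omega^{\otimes2}).
\]
This is a difference of mean purities. So $|e_t(A)|\le1$, and $e_t(\emptyset)=e_t([n])=0$.

Say that $A$ \emph{splits} a pair if it contains exactly one of its qubits. Averaging a gate on $\{j,j+1\}$ fixes $I$ and $F_{\{j,j+1\}}$. It sends both $F_{\{j\}}$ and $F_{\{j+1\}}$ to $\frac25(I+F_{\{j,j+1\}})$. Also, applying a layer does not change the law of $\omega$. Hence, if $A$ splits $c$ pairs of layer $t$,
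\[
e_t(A)=(2/5)^c\sum_Be_{t-1}(B),
\]
where $B$ ranges over the $2^c$ sets obtained from $A$ by wholly adding or removing each split pair. Let $M_t$ be the maximum of $|e_t(B)|$ over sets $B$ that split no pair of layer $t+1$. The recursion gives $|e_t(A)|\le(4/5)^cM_{t-1}$.

A set other than $\emptyset$ and $[n]$ splits some adjacent pair. If it splits none in layer $t+1$, it must split one in layer $t$. Thus $M_t\le\frac45M_{t-1}$, and
\begin{equation}\label{eq:purity}
|e_d(A)|\le M_{d-1}\le(4/5)^{d-1}\qquad\text{for all }A .
\end{equation}

Every qubit meets a gate, so the law of $\omega_d$ is invariant under single-qubit unitaries. Averaging over these replaces $P\otimes P$, for a Pauli string $P\neq I$, by
\[
\prod_{j:\,P_j\ne I}\tfrac13\big(2F_{\{j\}}-I\big).
\]
This is a combination of the $F_A$ whose coefficients have absolute values summing to one. So~\eqref{eq:haar} and~\eqref{eq:purity} give $\E[\Tr(P\omega_d)^2]\le v$.

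For $P\ne Q$, some Pauli string anticommutes with exactly one of them, so the same invariance gives $\E[\Tr(P\omega_d)\Tr(Q\omega_d)]=0$. The lemma follows on expanding $O=\sum_Po_PP$, since $o_I=\Tr(O)/N$ and $\sum_Po_P^2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the oracle answer $\Tr(O)/N$ whenever this is valid, and answer exactly otherwise. Fix the algorithm's random bits. Simulate it with the answer $\Tr(O)/N$ to every query. This gives at most $q$ queries and a channel $\mathcal E_0$, all independent of $U$. (If no channel is output within $q$ queries, choose $\mathcal E_0$ arbitrarily.) Append one more query, with $\rho_0=|0^n\rangle\langle0^n|$ and $O_0=\mathcal E_0(\rho_0)$.

By Lemma~\ref{lem:var} and Chebyshev's inequality, the answer $\Tr(O)/N$ is valid for all these queries, except with probability at most $(q+1)v/\tau^2$ over $U$. When it is, the real run coincides with the simulation. Measuring the projector $U\rho_0U^\dagger$ then shows
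\[
\tfrac12\|\mathcal E_0-\mathcal U\|_\diamond\ge1-\Tr(O_0U\rho_0U^\dagger)\ge1-1/N-\tau>\epsilon ,
\]
so the algorithm fails. Averaging over its random bits gives $\alpha\beta\le(q+1)v/\tau^2$.
\end{proof}

\section{Two queries rule out shallow PRUs}\label{sec:pru}

A PRU ensemble must be indistinguishable from the Haar measure, up to negligible advantage, by every polynomial-time quantum algorithm with query access. The next theorem implies~\cite[Theorem 5]{WD}, which allows $O(n^4\log n)$ queries.

\begin{theorem}[Constant depth is not pseudorandom]\label{thm:pru}
There is a test, using two applications of the unknown unitary and time $O(n)$, that distinguishes any ensemble of unitaries generated in depth $d$ from the Haar measure with advantage at least $\frac12(3^{-k}-2^{-n})$, where $k=2^d$. In particular, no constant-depth ensemble is a PRU.
\end{theorem}

\begin{proof}
Choose $x\in\Sigma^n$ uniformly. Apply $U$ to two copies of $\rho_x$, measure $Z_1$ on each, and accept if the outcomes agree. The acceptance probability is $\frac12(1+\E_x[z(x)^2])$, where $z(x)=\Tr(U^\dagger Z_1U\rho_x)$.

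Suppose $U$ is generated in depth $d$. Then $U^\dagger Z_1U=\sum_Po_PP$ acts on at most $k$ qubits. It squares to $I$, so $\sum_Po_P^2=1$. The coordinates of a uniform $a\in\Sigma$ are uncorrelated, with mean $0$ and variance $1/3$. Writing $|P|$ for the number of non-identity factors of $P$, we get
\[
\E_x[z(x)^2]=\sum_Po_P^2\,3^{-|P|}\ge3^{-k}.
\]
For Haar-random $U$, the mean of $z(x)^2$ is $1/(2^n+1)$ by~\eqref{eq:haar}.
\end{proof}

\section{Outlook}

The proof of Theorem~\ref{thm:main} uses the depth only through the light-cone bounds~\eqref{eq:cone}. It therefore applies to every unitary with such light cones, including quantum cellular automata of bounded range on a lattice of fixed dimension. Randomness serves only to produce a universal list. With one such list fixed in advance, the learner is deterministic and never fails.

For constant $\epsilon<1$, constant $\delta$, depth $d\ge2$ and tolerance $\Theta(\epsilon/n)$ as above, the query complexity now lies between $\Omega(n)$ and $O(n\log n)$. We do not know whether a polynomial-time learner can avoid the logarithm.

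\end{document}
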